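# Probabilistic Safety Regions Via Independent Repetitions of the Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier used in a safety-critical task should come with a bound on how often it accepts an unsafe input. Carlevaro, Alamo, Dabbene and Mongelli obtain such a bound by tuning one scalar parameter on a calibration set. We give a short, self-contained proof of their theorem, with the same hypotheses and the same binomial confidence level $1-\delta$. If the calibration is repeated $k$ times, the resulting regions are nested, so the smallest one is acceptable to all $k$ calibration sets. A union bound then gives $q^k\le k\delta^{k-1}$ for the failure probability $q$, and hence $q\le\delta$. The proof uses no population quantile and no law of an order statistic, and ties need no separate treatment.

## I. Introduction and Problem Formulation

When a learned classifier decides whether a system may operate, its two kinds of error have very different costs. Rejecting a safe configuration loses performance, while accepting an unsafe one may cause harm. One therefore looks for a region of the input space in which the second error has probability at most a prescribed level $\varepsilon$.

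Carlevaro, Alamo, Dabbene and Mongelli [1] call such a set a *probabilistic safety region*. They construct it from a *scalable classifier*, whose acceptance set shrinks as a scalar parameter grows. The parameter is raised until fewer than $r$ unsafe calibration samples remain in the set.

For a region fixed in advance, the number of unsafe samples inside it is binomial, and a guarantee follows at once. The difficulty is that the calibrated region is selected among infinitely many candidates by the same samples that are meant to certify it. This paper removes that difficulty with one finite union bound.

### A. Contribution

We reprove the main result of [1], its Theorem 1, at full strength. The statement is in Section II-B and the complete proof is in the Appendix. No result of [1], or of the theory of order statistics, is invoked.

The idea is to let independent repetitions of the calibration test one another. Among finitely many nested regions there is a smallest one, and it can be tested on the data that produced the others. The repetitions occur only in the proof, so the procedure and its sample size are unchanged. Section II-D lists the steps saved with respect to the simplest earlier proof we know.

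### B. Related works

The proof in [1] encodes labelled samples as bounded scores, applies an order statistics bound from [2, Property 3], and translates the conclusion back in two cases. The probabilistic work lies in the cited bound, which goes back to the tolerance limits of Wilks [3]. Several routes to it are known.

*Population quantiles* give the most direct one. Vovk [4, Propositions 2a and 2b] locates a quantile of the score distribution, accounts for a possible atom there, and counts the samples on one side of it. Duchi [5, Section 2.1] gives a compact version of this argument, ending with Hoeffding's inequality.

*Reduction to uniform variables* compares the risk with a uniform order statistic, which has a Beta law. See Scheffé and Tukey [6] for discontinuous distributions, and [7, Section 4.1] for the Beta bound in conformal prediction.

*Moment methods* identify the law of the risk from its moments. They were used in scenario optimization by Campi and Garatti [8]. Calafiore [9] has recently given a general version that covers order statistics once ties are broken.

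Calibration over nested sets with more general losses is studied by Bates et al. [10].

The tools used here are also classical. The estimate for a fixed region is the *hold-out bound* [11], whose resemblance to the calibrated bound is noted in [4]. A union bound over which observation determines the output is the *sample compression* argument of Littlestone and Warmuth [12]. We use it with an entire calibration set in the role of one observation. Removing a prefactor by taking powers and then roots is the *tensor power trick* [13]. Our contribution is to combine them into a proof of this theorem, and we are not aware of an earlier proof along these lines.

### C. Notation and order statistics concepts

We write $[n]=\{1,\dots,n\}$. The *generalized max* $\max^{(r)}(\Gamma)$ of a list $\Gamma$ of at least $r$ reals is its $r$-th largest entry, counted with multiplicity. Fewer than $r$ entries are strictly larger than it.

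For $r\in[n]$ and $p\in[0,1]$, let

$$
\mathbf B(r-1;n,p)\doteq\sum_{i=0}^{r-1}\binom ni p^i(1-p)^{n-i}.
$$

This is the probability that fewer than $r$ of $n$ independent uniform points of $[0,1]$ fall in $[0,p]$. That event shrinks as $p$ grows, so

$$
p\ge\varepsilon\quad\Longrightarrow\quad \mathbf B(r-1;n,p)\le\mathbf B(r-1;n,\varepsilon). \tag{1}
$$

## II. Scalable Classifiers and Calibrated Regions

Let $(\mathbf x,y)$ be a random pair with an arbitrary distribution on $\mathcal X\times\{+1,-1\}$. The label $-1$ means unsafe. The *risk* of a measurable set $\mathcal S\subseteq\mathcal X$ is the joint probability

$$
R(\mathcal S)\doteq\Pr\{y=-1\text{ and }\mathbf x\in\mathcal S\}.
$$

### A. Scalable Classifiers

Fix a predictor $f:\mathcal X\times\mathbb R\to\mathbb R$, measurable in $\mathbf x$, before the calibration data are drawn. At scale $\rho$, it declares safe the points of

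$$
\mathcal S(\rho)\doteq\{\mathbf x\in\mathcal X: f(\mathbf x,\rho)<0\}.
$$

**Assumption 1 (Scalable classifier [1]).** For each $\mathbf x\in\mathcal X$, the map $\rho\mapsto f(\mathbf x,\rho)$ is continuous and strictly increasing, and

$$
\lim_{\rho\to-\infty}f(\mathbf x,\rho)<0<\lim_{\rho\to+\infty}f(\mathbf x,\rho).
$$

The following elementary fact is needed to define the calibration. It is reproved in Appendix A.

**Property 1 (Boundary radius [1]).** *Under Assumption 1, $f(\mathbf x,\cdot)$ has exactly one zero $\bar\rho(\mathbf x)$, and*

$$
\mathcal S(\rho)=\{\mathbf x\in\mathcal X:\bar\rho(\mathbf x)>\rho\}. \tag{2}
$$

In particular, the sets $\mathcal S(\rho)$, together with $\mathcal X$, are *nested*: of any two, one contains the other.

### B. Main Result: Confidence of the Calibrated Region

**Theorem 1 (Probabilistic safety region [1, Theorem 1]).** *Let Assumption 1 hold. Let $\varepsilon,\delta\in(0,1)$ and integers $n_c\ge r\ge1$ satisfy*

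$$
\mathbf B(r-1;n_c,\varepsilon)\le\delta. \tag{3}
$$

*Let the calibration set $\mathcal Z_c=\{(\mathbf x_i,y_i)\}_{i=1}^{n_c}$ consist of i.i.d. copies of $(\mathbf x,y)$, of which $n_U$ are unsafe. When $n_U\ge r$, put*

$$
\rho_\varepsilon\doteq{\max}^{(r)}\big(\{\bar\rho(\mathbf x_i)\}_{i:\,y_i=-1}\big),
$$

*and define*

$$
\mathcal S_\varepsilon\doteq
\begin{cases}
\mathcal S(\rho_\varepsilon)&\text{if }n_U\ge r,\\
\mathcal X&\text{otherwise.}
\end{cases} \tag{4}
$$

*Then $R(\mathcal S_\varepsilon)\le\varepsilon$ with probability at least $1-\delta$ over $\mathcal Z_c$.*

The proof is in Appendix B. In words, selecting the region from the data costs no confidence compared with testing one region fixed in advance.

**Remark 1 (Measurability).** By (2), $\bar\rho$ is measurable. In both branches of (4), $\mathbf x\in\mathcal S_\varepsilon$ exactly when fewer than $r$ indices $i$ satisfy $y_i=-1$ and $\bar\rho(\mathbf x_i)\ge\bar\rho(\mathbf x)$. Membership is thus jointly measurable in $(\mathcal Z_c,\mathbf x)$. Consequently $R(\mathcal S_\varepsilon)$ is a random variable, and all events in the proof are measurable.

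### C. Examples

Two extreme cases show what any proof must accommodate. In both, $f(x,\rho)=\rho-x$, so $\bar\rho(x)=x$.

**Example 1 (No ties).** Let $x$ be uniform on $\mathcal X=[0,1]$, and let $y=-1$ always. Then $R(\mathcal S_\varepsilon)=1-\rho_\varepsilon$. This exceeds $\varepsilon$ exactly when fewer than $r$ samples fall in $[1-\varepsilon,1]$, an event of probability $\mathbf B(r-1;n_c,\varepsilon)$. Thus (3) cannot be weakened, as is classical [3]. The sets $\mathcal S(\rho)$ with risk above $\varepsilon$ are those with $\rho<1-\varepsilon$, and none of them is the smallest.

**Example 2 (All radii tied).** Let $\mathcal X=\{0\}$ and $\Pr\{y=-1\}=p>\varepsilon$. The calibrated region is empty if $n_U\ge r$, and is $\mathcal X$ otherwise. No region has risk exactly $\varepsilon$, and the failure probability is $\mathbf B(r-1;n_c,p)$. So inequality (1), the one auxiliary estimate in our proof, is itself forced by the theorem.

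### D. Comparison with the Quantile Proof

The simplest earlier argument we know is the quantile proof of [4], [5]. Written out for Theorem 1, it has five steps.

1. Introduce a score $s$, equal to $\bar\rho(\mathbf x)$ on unsafe samples and to $-\infty$ on safe ones. Check that in both branches of (4) the error event is $\{s>\max^{(r)}(s_1,\dots,s_{n_c})\}$.
2. Introduce the quantile $t^*=\inf\{t:\Pr\{s>t\}\le\varepsilon\}$, which may be $-\infty$.
3. Use continuity of probability on each side of $t^*$ to prove $\Pr\{s>t^*\}\le\varepsilon\le\Pr\{s\ge t^*\}$.
4. Deduce that failure leaves fewer than $r$ scores at or above $t^*$.
5. Bound the probability of that event by a binomial count and (1).

Steps 2–4 construct a substitute for the smallest region of excessive risk, which need not exist (Example 1). They must distinguish strict from weak inequalities, because the risk may jump over $\varepsilon$ (Example 2).

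Our proof keeps the binomial count of Step 5 and omits the construction in Steps 1–4. It only compares finitely many regions, and among these a smallest one exists whatever the distribution. In exchange, it uses a union bound, conditioning on one of several independent samples, and the limit $k^{1/k}\to1$. The quantile proof is already short, so the gain lies mainly in having no auxiliary threshold to construct and no boundary behaviour to check.

## III. Finite Families of Classifiers

The extension to a finite choice of hyperparameters [1, Theorem 2] follows by the union bound, as indicated in [1].

**Corollary 1 (Simultaneous guarantee).** *Fix $m$ predictors satisfying Assumption 1, and calibrate each by (4) on the same $\mathcal Z_c$. With probability at least $1-m\,\mathbf B(r-1;n_c,\varepsilon)$, all $m$ regions have risk at most $\varepsilon$.*

*Proof.* Apply Theorem 1 to each predictor with $\delta=\mathbf B(r-1;n_c,\varepsilon)\in(0,1)$, and add the $m$ failure probabilities. ∎

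The guarantee therefore holds for whichever region is finally selected, even if the selection uses $\mathcal Z_c$.

## IV. Conclusions

The guarantee of [1] follows from two features of the calibration: its possible outputs are nested, and each output contains fewer than $r$ of the unsafe samples that produced it. Independent repetition turns these facts into the sharp binomial bound. We close with a remark on the scope of the argument.

**Remark 2 (Other nested calibrations).** The proof applies unchanged to any jointly measurable rule with these two features. For example, the error sets of a split conformal predictor are nested, and each contains fewer than a prescribed number of its calibration samples. Counting all samples in these sets, in place of unsafe samples in a region, recovers the training-conditional guarantee of [4, Proposition 2b].

## Appendix

### A. Property 1

*Proof.* The continuous function $f(\mathbf x,\cdot)$ takes both signs, so it has a zero $\bar\rho(\mathbf x)$. Since it is strictly increasing, the zero is unique, and $f(\mathbf x,\rho)<0$ exactly when $\rho<\bar\rho(\mathbf x)$. ∎

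### B. Theorem 1

*Proof.* Call a set *risky* if its risk exceeds $\varepsilon$. Say that it *passes* a calibration set if it contains fewer than $r$ of that calibration set's unsafe samples, counted with multiplicity. A fixed set of risk $p>\varepsilon$ passes a random calibration set with probability

$$
\mathbf B(r-1;n_c,p)\le\delta, \tag{5}
$$

by (1) and (3). The region $\mathcal S_\varepsilon$ always passes its own calibration set, by (2) and (4).

Let $q$ be the probability that $\mathcal S_\varepsilon$ is risky. Draw $k$ independent calibration sets, and let $\mathcal S_1,\dots,\mathcal S_k$ be the regions they produce. These are nested, so one of them is contained in all the others and therefore passes all $k$ calibration sets. Hence, if all $k$ regions are risky, at least one of the events

$$
E_j\doteq\{\mathcal S_j\text{ is risky and passes the other }k-1\text{ calibration sets}\},\qquad j\in[k],
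$$

occurs.

Fix $j$ and condition on the $j$-th calibration set. This fixes $\mathcal S_j$ and leaves the other $k-1$ sets independent with their original law, so (5) gives $\Pr\{E_j\}\le\delta^{k-1}$. Therefore

$$
q^k=\Pr\{\mathcal S_1,\dots,\mathcal S_k\text{ are all risky}\}\le\sum_{j=1}^k\Pr\{E_j\}\le k\,\delta^{k-1}.
$$

Taking $k$-th roots and letting $k\to\infty$ gives $q\le\delta$. ∎
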